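# A Short Proof of the Convergence Rate of Distributed Function-on-Function Geometric Quantile Regression

Claude

*Autonomous unpublished manuscript*

This note gives an elementary proof of Theorem 4 of Li, Wan, Yu and Zhou (hereafter LWYZ), which bounds the error of their smoothed distributed function-on-function geometric quantile regression (SDFGQR) estimator. The proof rests on one Taylor inequality for a single observation, which treats smoothing, basis estimation and parameter error together. It uses no bracketing entropy, no peeling and no derivatives of the smoothed loss beyond the first. It also yields a sharper rate under weaker bandwidth conditions.

Section 1 sets out the model, the estimator and the assumptions. Section 2 compares the argument with earlier work, and Section 3 states the rates. Section 4 proves four lemmas, from which Section 5 deduces the main theorem. Section 6 proves a corollary for the non-distributed estimators and shows that a weight in the small-ball assumption cannot be dropped.

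## 1 Preliminaries

### 1.1 Model and Notation

Let $X$ and $Y$ take values in separable Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$, with orthonormal bases $\{\phi_j^{(X)}\}$ and $\{\phi_i^{(Y)}\}$. Given link functions $f_i$ and an array $\theta=(\theta_{ij})\in\ell^2$, put

$$
\mathcal O_\theta(x)=\sum_i f_i\Big(\sum_j\theta_{ij}\langle x,\phi_j^{(X)}\rangle\Big)\phi_i^{(Y)},
\qquad
\|\mathcal O\|_{\mathcal X}=\sup_{\|x\|\le1}\|\mathcal O(x)\|.
$$

Fix $\tau\in\mathcal H_Y$ with $\|\tau\|<1$. For a bandwidth $h=h_n$, the smoothed loss is

$$
m_h(y,o)=\mathcal K_h(\|y-o\|)+\langle\tau,y-o\rangle,
\qquad
\mathcal K_h(t)=t+\tfrac h3(1-t/h)_+^3 .
$$

The unsmoothed loss $m_0$ uses $\mathcal K_0(t)=t$. Write $M_h(\theta)=\mathbb E\,m_h(Y,\mathcal O_\theta(X))$ and $M=M_0$. The target is $\mathcal O^*=\mathcal O_{\theta^*}$, where $\theta^*$ minimizes $M$ over a set $\Theta\subset\ell^2$.

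Let $S_n$ be the space of arrays supported on $i\le L_Y(n)$ and $j\le L_X(n)$, and let $\Pi$ be the orthogonal projection onto it. Put $L=\max\{L_X,L_Y\}$. The sieve is a set $\Theta_n\subset\Theta\cap S_n$. Fix deterministic points $\theta^\circ=\theta_n^\circ\in\Theta_n$ and define

$$
a_n=M_h(\theta^\circ)-\inf_\Theta M_h .
$$

Taking $\theta^\circ$ to be the truncated minimizer of $M_h$ gives the approximation error $M_n({}^{(n)}\theta_n^*)-M_n(\theta_n^*)$ of LWYZ.

We use throughout the spatial sign $\psi(z)=z/\|z\|$, with $\psi(0)=0$, and the variables

$$
e=\mathcal O^*(X)-Y,\qquad \rho=\|e\|,\qquad Z=1+\|X\|,\qquad T=Z(1+1/\rho).
$$

Constants in $\lesssim$ depend neither on $n$ nor on the data. Minimizers are assumed to exist, and outer probability is understood where needed.

### 1.2 The Smoothed Distributed Estimator

There are $N=Kn$ independent copies of $(X,Y)$, with law $P$, divided equally among $K\ge1$ machines. Let $\mathbb P_n$ and $\mathbb P_N$ be the empirical measures of the first machine and of the whole sample.

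Let $\{\tilde\phi_j^{(X)}\}_{j\le L_X}$ and $\{\tilde\phi_i^{(Y)}\}_{i\le L_Y}$ be estimated orthonormal systems. LWYZ obtain them by distributed functional principal component analysis, but here they may depend on the data in any way. For $\theta\in S_n$, substituting them for the corresponding true basis functions in $\mathcal O_\theta$ defines $\tilde{\mathcal O}_\theta$. Set

$$
\mathcal L_k(\theta)=\mathbb P_k\,m_h(Y,\tilde{\mathcal O}_\theta(X)),\qquad k\in\{n,N\}.
$$

The initial estimator $\bar\theta$ minimizes $\mathcal L_n$, or its unsmoothed version, over $\Theta_n$. With gradients taken in $S_n$, one round of SDFGQR returns

$$
\tilde\theta\in\arg\min_{\theta\in\Theta_n}
\big\{\mathcal L_n(\theta)+\langle\nabla\mathcal L_N(\bar\theta)-\nabla\mathcal L_n(\bar\theta),\theta\rangle\big\}.
\tag{1}
$$

Further rounds repeat (1) with $\bar\theta$ replaced by the last output. The operator estimator is $\tilde{\mathcal O}_n=\tilde{\mathcal O}_{\tilde\theta}$.

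### 1.3 Assumptions

Only the supplement of LWYZ was available for this note, and it invokes Assumptions $A_1$–$A_{11}$ without restating them. We therefore state the conditions as its proofs use them, with the place of use in brackets. Remark 1 discusses the one point that needs interpretation.

**B1.** The set $\Theta$ lies in a closed ball $\mathbb B\subset\ell^2$. For every $d>0$,
$$\inf\{M(\theta):\theta\in\Theta,\ \|\theta-\theta^*\|>d\}>M(\theta^*).$$
The model is correctly specified, so that $\mathbb E\{\psi(e)\mid X\}=\tau$. [Lemmas 1 and 5; Equation (S1.1).]

**B2.** Let $H$ be the expected Hessian of the unsmoothed loss at $\theta^*$, written out in Section 4. There is $\mu>0$ with $\langle Hv,v\rangle\ge\mu\|v\|^2$ for all $v\in\Theta-\Theta$. [Remark 2.]

**B3.** The functions $f_i$, $f_i'$ and $f_i''$ are Lipschitz, uniformly in $i$, and $\sum_if_i(0)^2<\infty$. [Lemmas 3 and 8.]

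**B4.** We have $\mathbb E\|Y\|<\infty$ and $\mathbb E\|X\|^4<\infty$. For some $p>2$,

$$
\mathbb E[Z\,\mathbb I\{\rho\le t\}]\lesssim t^p,\qquad t>0.
\tag{2}
$$

[Lemmas 7 and 9.]

**B5.** The basis error satisfies

$$
\hat\kappa:=\sum_{j\le L_X}\|\tilde\phi_j^{(X)}-\phi_j^{(X)}\|+\sum_{i\le L_Y}\|\tilde\phi_i^{(Y)}-\phi_i^{(Y)}\|=O_p(\kappa_n).
$$

[Lemmas 6 and 8.]

**Remark 1.** In Lemma 7 of LWYZ, Assumption $A_{10}$ appears through its consequence $\mathbb P(\rho<h)\lesssim h^p$. Condition (2) holds if this small-ball bound is valid conditionally on $X$. It also follows from the unconditional bound when $X$ is bounded or independent of $e$. Some such reading is necessary: Section 6.2 shows that the stated rate is false if the factor $Z$ is deleted from (2).

**Remark 2.** LWYZ impose B2 in every direction of $\ell^2$. Even our weaker version is restrictive. When $\mathcal H_X$ is infinite-dimensional, the diagonal entries of $H$ tend to zero as $j\to\infty$, so B2 limits the directions allowed in $\Theta$. This inherited uniform curvature is why the leading term in (4) below can be free of $L$.

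## 2 Differences Between the Present Proof and Existing Arguments

The only earlier proof of this theorem known to us is that of LWYZ. It passes from $\tilde\theta$ to the full-sample smoothed estimator, then to the minimizer of $M_h$, and finally to $\theta^*$. Each comparison has its own argument. Together they use eight lemmas, involving entropy bounds for the estimated bases, peeling, and perturbation bounds for smoothed Hessians on a family of good events.

In contrast, we expand only the unsmoothed loss, and only at the true parameter and the true bases. The remainder is bounded for each observation separately. Uniformity in the parameter and in the estimated bases is then automatic, and the entropy assumption of LWYZ is not needed. The rate comes from the variances of two ordinary sample means. The only concentration result used is Hoeffding's inequality, which enters once, for consistency.

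The ingredients have precedents. The surrogate (1) comes from Shamir et al. (2014), Wang et al. (2017) and Jordan et al. (2019). The cancellation in Section 5 is the one that Jordan et al. (2019, Section 2.2) describe for smooth losses. Tan et al. (2022) compare a surrogate estimator directly with the true parameter in scalar smoothed quantile regression.

Expanding a nonsmooth criterion at a single point follows the approach of Pollard (1985). Inequalities like (8) below are classical for the spatial median; see Möttönen et al. (2010). Cardot et al. (2013) use inverse moments to study that median in Hilbert space. What is added here is that one such inequality can also absorb the smoothing and the estimated bases, and that it suffices for the whole rate calculation.

## 3 Operator Convergence Rates

**Theorem 1.** *Suppose that B1–B5 hold and that*

$$
h\to0,\qquad L=o(\sqrt n),\qquad n^{-1/2}+\kappa_n+\sqrt{a_n}=O(h^2).
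\tag{3}
$$

*Then, after any fixed positive number of rounds,*

$$
\|\tilde{\mathcal O}_n-\mathcal O^*\|_{\mathcal X}
=O_p\Big(\frac1{\sqrt N}+\frac{\sqrt L}{nh}+\kappa_n+\sqrt{a_n}+h^p\Big).
\tag{4}
$$

*In particular, for every $\mathcal V\ge1$,*

$$
\|\tilde{\mathcal O}_n-\mathcal O^*\|_{\mathcal X}
=O_p\bigg(\frac{L}{\sqrt n\,h}\sqrt{\frac{L^{2\mathcal V}}n+\kappa_n^2+a_n}
+\sqrt{\frac{L^{2\mathcal V}}N+\kappa_n^2+a_n}+h^p\bigg).
\tag{5}
$$

Equation (5) is the conclusion of Theorem 4 of LWYZ, where $\mathcal V\ge1$ is determined by their entropy exponent. Their bandwidth conditions include $h\to0$, $L/\sqrt n+\sqrt{a_n}=o(h^2)$ and $\kappa_n=o(h^3)$, so they imply (3).

The same lemmas cover the non-distributed estimators.

**Corollary 1.** *Take $h=0$. Assume B1–B5, with (2) replaced by $\mathbb E(ZT)<\infty$. If $L=o(\sqrt n)$ and $\kappa_n+a_n\to0$, then*

$$
\|\bar\theta-\theta^*\|+\|\tilde{\mathcal O}_{\bar\theta}-\mathcal O^*\|_{\mathcal X}
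=O_p(n^{-1/2}+\kappa_n+\sqrt{a_n}).
$$

This implies the rates in Theorems 1 and 2 of LWYZ, on taking $\kappa_n=0$ for known bases and $\kappa_n$ equal to their $\alpha_n$ for estimated bases.

## 4 Technical Lemmas

The hypotheses of Theorem 1 are in force throughout this section. Let $\xi=(\langle X,\phi_j^{(X)}\rangle)_j$ and $(v\xi)_i=\sum_jv_{ij}\xi_j$, so that $\|v\xi\|\le\|v\|\|X\|$. The derivative of $\theta\mapsto\mathcal O_\theta(X)$ and its second derivative at $\theta^*$ are

$$
J_\theta v=\sum_if_i'((\theta\xi)_i)(v\xi)_i\phi_i^{(Y)},
\qquad
G(\Delta,v)=\sum_if_i''((\theta^*\xi)_i)(\Delta\xi)_i(v\xi)_i\phi_i^{(Y)}.
$$

Write $J=J_{\theta^*}$. The gradient $g$ and Hessian $A$ of the unsmoothed loss at $\theta^*$ are given by

$$
\langle g,v\rangle=\langle\psi(e)-\tau,Jv\rangle,
\qquad
\langle A\Delta,v\rangle=\langle D\psi(e)J\Delta,Jv\rangle+\langle\psi(e)-\tau,G(\Delta,v)\rangle .
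$$

Direct differentiation gives $\|D\psi(z)\|\le\|z\|^{-1}$ and $\|D^2\psi(z)\|\lesssim\|z\|^{-2}$. Thus $\|g\|\lesssim Z$ and $\|A\|\lesssim ZT$. Since $p>2$, (2) implies $\mathbb E\rho^{-2}<\infty$, so $\mathbb E(ZT)<\infty$ by Cauchy–Schwarz.

Put $H=\mathbb EA$, $A_h=A\,\mathbb I\{\rho>2h\}$ and $H_h=\mathbb EA_h$. By dominated convergence, $\|H_h-H\|\to0$. Hence, for large $n$,

$$
\|H_h\|\lesssim1,\qquad \langle H_hv,v\rangle\ge\tfrac\mu2\|v\|^2\quad(v\in\Theta-\Theta).
\tag{6}
$$

Finally, let $\psi_h(z)=\mathcal K_h'(\|z\|)\psi(z)$, and let $\tilde J_\theta$ be $J_\theta$ computed with the estimated bases. The derivative of the loss in the direction $v\in S_n$ is

$$
s_\theta(v)=\langle\psi_h(\tilde{\mathcal O}_\theta(X)-Y)-\tau,\tilde J_\theta v\rangle,
\qquad
\langle\nabla\mathcal L_k(\theta),v\rangle=\mathbb P_ks_\theta(v).
\tag{7}
$$

We use only three facts about the smoothing: $\|\psi_h\|\le1$, $\psi_h(z)=\psi(z)$ for $\|z\|>h$, and $0\le m_h-m_0\le h$. The unsmoothed loss shares them, so the lemmas apply to it with the same bounds. In that case (7) defines the gradient. It still integrates to the loss along segments, because the residual norm is Lipschitz there and its derivative vanishes at every zero where it exists.

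### 4.1 Linearization of the Gradient

Define the nondecreasing random function

$$
W(d)=ZT\min\{1,Td\}\,\mathbb I\{\rho>2h\}.
$$

**Lemma 1.** *Let $\theta\in S_n\cap\mathbb B$, $\Delta=\theta-\theta^*$ and $d=\|\Delta\|$. For every unit vector $v\in S_n$,*

$$
|s_\theta(v)-\langle g+A_h\Delta,v\rangle|\lesssim Z\,\mathbb I\{\rho\le2h\}+ZT\hat\kappa+d\,W(d).
$$

*With the true bases, this holds with $\hat\kappa=0$ for all $\theta\in\mathbb B$ and all unit $v\in\ell^2$.*

*Proof.* If $\rho\le2h$, then $A_h=0$ and the other two terms on the left are $O(Z)$. Suppose that $\rho>2h$, and put

$$
u=\tilde{\mathcal O}_\theta(X)-\mathcal O^*(X),\quad
w=(\tilde J_\theta-J)v,\quad
y=\psi_h(e+u)-\psi(e),\quad
\delta=d+\hat\kappa .
$$

First,

$$
\|y\|\lesssim\|u\|/\rho,\qquad \|y-D\psi(e)u\|\lesssim\|u\|^2/\rho^2 .
\tag{8}
$$

Indeed, if $\|u\|\le\rho/2$, every point between $e$ and $e+u$ has norm at least $\rho/2>h$. There $\psi_h=\psi$, and (8) is Taylor's theorem. If $\|u\|>\rho/2$, then (8) follows from $\|y\|\le2$ and $\|D\psi(e)\|\le1/\rho$.

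Second,

$$
\begin{aligned}
\|u\|&\lesssim Z\delta, &\qquad \|u-J\Delta\|&\lesssim Z\hat\kappa+Z^2d^2,\\
\|w\|&\lesssim Z^2\delta, &\qquad \|w-G(\Delta,v)\|&\lesssim Z^2\hat\kappa+Z^3d^2 .
\end{aligned}
\tag{9}
$$

For the true bases, these follow from Taylor's theorem for each $f_i$ and $f_i'$, together with $\|(b_ic_i)_i\|\le\|b\|\|c\|$ in $\ell^2$. Changing the predictor basis moves $(\xi_j)_{j\le L_X}$ by at most $Z\hat\kappa$, and its norm remains at most $Z$. Changing the response basis moves $\sum_{i\le L_Y}c_i\phi_i^{(Y)}$ by at most $\|c\|\hat\kappa$. By B3, these changes alter $u$ by $O(Z\hat\kappa)$ and $w$ by $O(Z^2\hat\kappa)$, which proves (9).

Let $R=s_\theta(v)-\langle g+A\Delta,v\rangle$. We write it in two ways:

$$
\begin{aligned}
R&=\langle y,Jv\rangle+\langle\psi_h(e+u)-\tau,w\rangle-\langle A\Delta,v\rangle\\
&=\langle y-D\psi(e)u,Jv\rangle+\langle D\psi(e)(u-J\Delta),Jv\rangle
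+\langle\psi(e)-\tau,w-G(\Delta,v)\rangle+\langle y,w\rangle .
\end{aligned}
$$

By (8) and (9), the first line gives $|R|\lesssim ZT\delta$, and the second gives $|R|\lesssim ZT\hat\kappa+ZT^2\delta^2$. If $d\le\hat\kappa$, use the first bound. Otherwise $\delta\le2d$, and the smaller of the two bounds gives the claim. □

We now average this inequality. Define

$$
\varepsilon_n(d)=\max_{k\in\{n,N\}}\ \sup_{\theta\in S_n\cap\mathbb B,\ \|\theta-\theta^*\|\le d}
\big\|\nabla\mathcal L_k(\theta)-\Pi\{\mathbb P_kg+H_h(\theta-\theta^*)\}\big\|.
$$

Put $\gamma_n=\sqrt{L/n}/h$. By (3), $\gamma_n^2=(L/\sqrt n)(n^{-1/2}/h^2)\to0$.

**Lemma 2.** *Let $d_n\ge0$ be random.*

1. *If $d_n=o_p(1)$, then $\varepsilon_n(d_n)\le O_p(\kappa_n+h^p)+o_p(1)\,d_n$.*
2. *If $d_n=O_p(r_n)$ for a deterministic $r_n=O(h^2)$, then $\varepsilon_n(d_n)=O_p(\kappa_n+h^p+\gamma_nr_n+r_n^2/h)$.*

*Proof.* Let $\Gamma_k=\|(\mathbb P_k-P)\Pi A_h\|$. Lemma 1 gives, simultaneously for all $d$,

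$$
\varepsilon_n(d)\lesssim\max_k\big\{\mathbb P_k[Z\,\mathbb I\{\rho\le2h\}]+\hat\kappa\,\mathbb P_k(ZT)+d\,\Gamma_k+d\,\mathbb P_kW(d)\big\}.
$$

The first two terms are $O_p(h^p+\kappa_n)$ by Markov's inequality.

For $v\in S_n$, the form $\langle A\Delta,v\rangle$ depends on $v$ only through the $L_Y$ numbers $(v\xi)_i$. So $\Pi A_h$ has rank at most $L$, and its Hilbert–Schmidt norm is at most $\sqrt L\|A_h\|\lesssim\sqrt L\,Z^2/h$. The variance formula for a sample mean in a Hilbert space yields

$$
\mathbb E\Gamma_k^2\le k^{-1}\mathbb E\|\Pi A_h\|_{\rm HS}^2\lesssim\gamma_n^2 .
$$

It remains to bound the last term. By dominated convergence,

$$
\sup_h\mathbb EW(d)\le\mathbb E[ZT\min\{1,Td\}]\to0\qquad(d\downarrow0).
\tag{10}
$$

Since $W$ is nondecreasing, Markov's inequality gives $\mathbb P_kW(d_n)=o_p(1)$ whenever $d_n=o_p(1)$. This proves part 1.

For part 2, let $q=\min\{p,3\}$. Condition (2) also holds with exponent $q$, so

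$$
\mathbb E[Z\rho^{-6}\mathbb I\{\rho>2h\}]\le\int_{2h}^\infty6t^{-7}\,\mathbb E[Z\,\mathbb I\{\rho\le t\}]\,dt\lesssim h^{q-6}.
$$

We have $ZT^2\le2Z^3+2(Z^4)^{2/3}(Z\rho^{-6})^{1/3}$. Hölder's inequality therefore gives $\mathbb EW(d)\lesssim d\,h^{q/3-2}$. Monotonicity and Markov's inequality now show that

$$
d_n\mathbb P_kW(d_n)=O_p(r_n^2h^{q/3-2}).
$$

If $p\ge3$, this is $O_p(r_n^2/h)$. If $p<3$, then $r_n^2h^{p/3-2}\lesssim h^{2+p/3}\le h^p$. □

### 4.2 Minimizers over the Sieve

Write $\beta_n=\kappa_n+\sqrt{a_n}+h^p$.

**Lemma 3.** *We have $b_n:=\|\theta^\circ-\theta^*\|\lesssim\sqrt{a_n}+h^p$.*

*Proof.* Since $M(\theta^\circ)\le M_h(\theta^*)+a_n\le M(\theta^*)+h+a_n$, B1 gives $b_n\to0$. Also $\mathbb Eg=0$ by B1. Take expectations in Lemma 1 with the true bases, and integrate along the segment from $\theta^*$ to $\theta^\circ$. By (6),

$$
a_n\ge M_h(\theta^\circ)-M_h(\theta^*)\ge\tfrac\mu4b_n^2-Cb_nh^p-Cb_n^2\,\mathbb EW(b_n).
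$$

The last term is $o(b_n^2)$ by (10). Hence $b_n^2\lesssim a_n+b_nh^p$, which gives the claim. □

Both $\bar\theta$ and $\tilde\theta$ minimize the local loss plus a linear term, so one lemma covers both.

**Lemma 4.** *Let $z_n\in S_n$ be random with $\|z_n\|=o_p(1)$, and let $\hat\theta$ minimize $\mathcal L_n(\theta)+\langle z_n,\theta\rangle$ over $\Theta_n$. Then, with probability tending to one,*

$$
\|\hat\theta-\theta^*\|\lesssim\|\Pi\mathbb P_ng+z_n\|+O_p(\beta_n).
$$

*Proof.* We first prove consistency. Put $\ell_\theta=m_0(Y,\mathcal O_\theta(X))$. The loss $m_0$ is 2-Lipschitz in the fitted value, and changing the bases moves that value by $O(Z\hat\kappa)$. Therefore

$$
\sup_{\Theta_n}|\mathcal L_n(\theta)+\langle z_n,\theta\rangle-\mathbb P_n\ell_\theta|
\lesssim h+\hat\kappa\,\mathbb P_nZ+\|z_n\|=o_p(1).
$$

Moreover, $\ell_\theta$ is $CZ$-Lipschitz in $\theta$, and $|\ell_\theta|\le F:=C(\|Y\|+Z)$. Fix $\epsilon,t>0$ and choose an $\epsilon$-net of $\Theta_n$ with at most $(1+C/\epsilon)^{L^2}=\exp\{o(n)\}$ points. At each point, Hoeffding's inequality gives

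$$
\mathbb P\big(|(\mathbb P_n-P)[\ell_\theta\mathbb I\{F\le t\}]|>\epsilon\big)\le2\exp\{-n\epsilon^2/(2t^2)\}.
$$

By a union bound, with probability tending to one,

$$
\sup_{\Theta_n}|(\mathbb P_n-P)\ell_\theta|\le\epsilon+(\mathbb P_n+P)[C\epsilon Z+F\,\mathbb I\{F>t\}].
$$

The mean of the right side is arbitrarily small for small $\epsilon$ and large $t$. Thus the objective converges uniformly to $M$ in probability. It follows that $M(\hat\theta)\le M(\theta^\circ)+o_p(1)=M(\theta^*)+o_p(1)$, and B1 gives $\|\hat\theta-\theta^*\|=o_p(1)$.

For the rate, put $v=\hat\theta-\theta^\circ$ and $d_n=b_n+\|v\|=o_p(1)$. The objective is no larger at $\hat\theta$ than at $\theta^\circ$. Integrating its gradient along the segment between them gives

$$
0\ge\langle\Pi\mathbb P_ng+z_n,v\rangle+\langle H_h(\theta^\circ-\theta^*),v\rangle+\tfrac12\langle H_hv,v\rangle-\varepsilon_n(d_n)\|v\|.
$$

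By (6), part 1 of Lemma 2, and Lemma 3,

$$
\tfrac\mu4\|v\|\le\|\Pi\mathbb P_ng+z_n\|+O_p(\beta_n)+o_p(1)\|v\|.
$$

Absorb the last term into the left side and use $\|\hat\theta-\theta^*\|\le\|v\|+b_n$. □

## 5 Proof of the Main Theorem

*Proof of Theorem 1.* Since $\mathbb Eg=0$ and $\|g\|\lesssim Z$, we have $\mathbb E\|\mathbb P_kg\|^2\lesssim1/k$. Lemma 4 with $z_n=0$ gives

$$
\|\bar\theta-\theta^*\|=O_p(r_n),\qquad r_n:=n^{-1/2}+\beta_n=O(h^2).
\tag{11}
$$

Now take $z_n=\nabla\mathcal L_N(\bar\theta)-\nabla\mathcal L_n(\bar\theta)$, as in (1). The linearizations of these two gradients share the term $\Pi H_h(\bar\theta-\theta^*)$, which cancels. Part 2 of Lemma 2 therefore gives

$$
\begin{aligned}
\|\Pi\mathbb P_ng+z_n-\Pi\mathbb P_Ng\|
&\le2\varepsilon_n(\|\bar\theta-\theta^*\|)\\
&=O_p(\beta_n+\gamma_nr_n+r_n^2/h)
=O_p\Big(\beta_n+\frac{\sqrt L}{nh}\Big).
\end{aligned}
$$

The last step uses $\gamma_n\to0$ and $\beta_n/h\to0$. In particular $\|z_n\|=o_p(1)$, and a second application of Lemma 4 yields

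$$
\|\tilde\theta-\theta^*\|=O_p\Big(\frac1{\sqrt N}+\frac{\sqrt L}{nh}+\beta_n\Big).
$$

Because $\sqrt L/(nh)=\gamma_n/\sqrt n$, the output $\tilde\theta$ again satisfies (11). The same bound thus holds after any fixed number of rounds.

The bound $\|u\|\lesssim Z\delta$ in (9) holds for every value of the predictor. Hence $\|\tilde{\mathcal O}_n-\mathcal O^*\|_{\mathcal X}\lesssim\|\tilde\theta-\theta^*\|+\hat\kappa$, which proves (4).

Finally, the first term in (5) is at least $\sqrt L/(nh)$, and the second is at least $\max\{N^{-1/2},\kappa_n,\sqrt{a_n}\}$. So (4) implies (5). □

## 6 Proof of the Corollary and Necessity of the Weight

### 6.1 Proof of Corollary 1

*Proof.* When $h=0$, the event $\{\rho\le2h\}$ is null, so $A_h=A$ and all terms $h^p$ disappear. In Lemma 1, part 1 of Lemma 2, and Lemmas 3 and 4, only the proof that $\Gamma_k=o_p(1)$ needs changing. Split $A$ according to whether $ZT\le t$, and apply the Hilbert–Schmidt bound to the bounded part. This gives

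$$
\mathbb E\Gamma_k\lesssim t\sqrt{L/n}+\mathbb E[ZT\,\mathbb I\{ZT>t\}].
$$

Let $n\to\infty$ and then $t\to\infty$. Lemma 4 with $z_n=0$, followed by (9), completes the proof. □

### 6.2 The Weight in the Small-Ball Condition

The following example justifies Remark 1 and is not used in the proofs above.

Take $\mathcal H_X=\mathbb R$, $\mathcal H_Y=\mathbb R^3$, known bases, identity links, $\tau=0$ and $K=1$. Let $\Theta=\Theta_n$ be the closed unit ball, so that we may take $a_n=\kappa_n=0$. Set $h=1/\log n$.

Let $X$, $U$ and $V$ be independent, with $\mathbb P(X>x)=x^{-5}$ for $x\ge1$, $U$ uniform on the unit sphere, and $V$ uniform on $[0,1]$. Put $\rho=1/X$ if $U_1>0$ and $V\le1/X$, and $\rho=1$ otherwise. Let $Y=-\rho U$.

Then $\theta^*=0$ and $\psi(e)=U$. The risk $M$ is convex, and $H\succeq\frac23I$. We also have $\mathbb E(\rho^{-1}\mid X)\le2$. For $t<1$,

$$
\mathbb P(\rho\le t)=\tfrac5{12}t^6,\qquad \mathbb E[X\,\mathbb I\{\rho\le t\}]=\tfrac12t^5 .
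$$

Thus B1–B5 hold with $p=5$, and they hold with $p=6$ if $Z$ is deleted from (2). In the latter case, (5) would assert an error of order $O_p(h^6)$.

By Theorem 1 with $p=5$, the estimator is consistent, so $\nabla\mathcal L_n(\tilde\theta)=0$ with probability tending to one. Since $\mathcal K_h'(t)=1-(1-t/h)_+^2$, the first coordinate of $\mathbb E\nabla\mathcal L_n(0)$ equals

$$
-\mathbb E[XU_1(1-\rho/h)_+^2]\le-\tfrac14\mathbb E[XU_1\mathbb I\{\rho\le h/2\}]=-\tfrac1{16}(h/2)^5 .
$$

Also $\|D\psi_h(z)\|\le2/\|z\|$, so the two cases used for (8) give $\|\psi_h(e+u)-\psi_h(e)\|\le4\|u\|/\rho$. Consequently, with probability tending to one,

$$
\tfrac1{16}(h/2)^5-O_p(n^{-1/2})
\le\|\nabla\mathcal L_n(0)-\nabla\mathcal L_n(\tilde\theta)\|
\le4\|\tilde\theta\|\,\mathbb P_n(X^2/\rho).
$$

As $\mathbb E(X^2/\rho)<\infty$, the error $\|\tilde{\mathcal O}_n-\mathcal O^*\|_{\mathcal X}=\|\tilde\theta\|$ is at least of order $h^5$. It is therefore not $O_p(h^6)$.

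## Bibliography

Cardot, H., P. Cénac, and P.-A. Zitt (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. *Bernoulli 19*(1), 18–43.

Jordan, M. I., J. D. Lee, and Y. Yang (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association 114*(526), 668–681. arXiv:1605.07689.

Li, B., A. T. K. Wan, M. Yu, and Y. Zhou (n.d.). Supplement to "Function-on-Function Geometric Quantile Regression with a Distributed Extension". Manuscript.

Möttönen, J., K. Nordhausen, and H. Oja (2010). Asymptotic theory of the spatial median. *IMS Collections 7*, 182–193.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory 1*(3), 295–313.

Shamir, O., N. Srebro, and T. Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *Proceedings of the 31st International Conference on Machine Learning*.

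Tan, K. M., H. Battey, and W.-X. Zhou (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *Journal of Machine Learning Research 23*. arXiv:2110.13113.

Wang, J., M. Kolar, N. Srebro, and T. Zhang (2017). Efficient distributed learning with sparsity. *Proceedings of the 34th International Conference on Machine Learning*.
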